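# A Short Proof of the Neural Network-based Lower Bound for the MMSE

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diaz, Kairouz, Liao and Sankar bounded from below the minimum mean-square error (MMSE) of a binary variable S given a real variable T in terms of the training loss of a two-layer neural network. Their proof rests on Barron's approximation theorem. We prove their result, with the same hypotheses and smaller constants, without any approximation theorem. The argument rounds the conditional expectation to a step function and applies Hoeffding's inequality once. The resulting bound holds for all network sizes simultaneously and involves a Lipschitz constant in place of the Barron constant.**

## I. Introduction

An auditor who fails to predict a sensitive attribute S from a released variable T would like to conclude that every adversary fails too. The main theorem of Diaz, Kairouz, Liao and Sankar [1, Theorem 1] supports this conclusion. It states that, with high probability, the best empirical loss of a two-layer neural network exceeds the MMSE by at most an explicit amount.

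The proofs of this theorem known to us are those in [1], its precursor [2] and its extended version [3]. All three invoke Barron's theorem [4], which is proved by writing a function as a mixture of sinusoids, passing from sinusoids to steps and then to sigmoids, and sparsifying the mixture with Maurey's sampling lemma. They then use bounds on the network's coefficients to show that its empirical loss concentrates. Welfert et al. [5] give a short error decomposition for general classes of bounded predictors. It leaves the approximation error as a term to be estimated, so it does not yield the theorem by itself.

In this work, we show that Barron's theorem can be dropped. The Barron constant dominates the Lipschitz constant, and a Lipschitz function of one variable is uniformly close to a step function with equally spaced jumps. Hence, on *every* sample, networks fit the data nearly as well as the conditional expectation does. Concentration is then needed only for the conditional expectation, whose loss lies in [0, 4] and has the MMSE as its mean. No mixture representation, sampling lemma or coefficient bound is involved.

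The ingredients are classical. Treating steep sigmoids as steps goes back at least to Cybenko [6] and is also part of [4]. Chen [7] and Gao and Xu [8] obtained approximation rates for univariate sigmoidal networks; see [9] for an account of the step function method. Hoeffding's inequality is applied to the optimal predictor in [2, Theorem 2], where T has a finite alphabet. Our contribution is the observation that these ideas suffice for the whole of [1, Theorem 1], and strengthen it.

Section II fixes the notation, and Section III contains the proof. Sections IV and V record two by-products that the proof does not use. Section VI concludes.

## II. Problem Setting and Preliminaries

### A. The MMSE and Its Estimator

Let $S\in[-1,1]$ and $T\in\mathbb R$ be random variables, and let $(S_1,T_1),\dots,(S_n,T_n)$ be independent copies of $(S,T)$. The expected and empirical losses of a Borel function $h$ are

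$$L(h):=\mathbb E\big[(S-h(T))^2\big],\qquad L_n(h):=\frac1n\sum_{i=1}^n(S_i-h(T_i))^2. \tag{1}$$

We write $\mathrm{mmse}(S|T):=\inf_h L(h)$. This equals $L(h^*)$ for any *version* $h^*$ of the conditional expectation, i.e., any function with $h^*(T)=\mathbb E[S|T]$ almost surely.

The class $\mathcal H_k$ of two-layer networks of size $k$ consists of the functions

$$t\mapsto c_0+\sum_{j=1}^k c_j\tanh(a_jt+b_j),\qquad a_j,b_j,c_j\in\mathbb R. \tag{2}$$

The estimator of [1] and its excess over the MMSE are

$$\mathrm{mmse}_{k,n}(S|T):=\inf_{h\in\mathcal H_k}L_n(h),\qquad \Delta_{k,n}:=\mathrm{mmse}_{k,n}(S|T)-\mathrm{mmse}(S|T). \tag{3}$$

For a nonempty compact set $K\subset\mathbb R$, we put $\mathrm{dia}(K):=\max K-\min K$.

### B. The Barron Constant

The Barron constant of a smooth integrable function $\eta:\mathbb R\to\mathbb R$ is

$$C_\eta:=\frac1{\sqrt{2\pi}}\int_{\mathbb R}|\omega||\hat\eta(\omega)|\,\mathrm d\omega,\qquad\text{where}\quad \hat\eta(\omega):=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\eta(t)e^{-\mathrm i\omega t}\,\mathrm dt. \tag{4}$$

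If $C_\eta<\infty$, then the bounded function $\hat\eta$ is integrable, and Fourier inversion gives

$$|\eta(x)-\eta(y)|\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}|e^{\mathrm i\omega x}-e^{\mathrm i\omega y}||\hat\eta(\omega)|\,\mathrm d\omega\le C_\eta|x-y|. \tag{5}$$

This standard estimate is all that we use about $C_\eta$.

When only $\eta'$ is integrable, [1] reads $|\omega||\hat\eta(\omega)|$ as $|\widehat{\eta'}(\omega)|$. In that case, inversion applied to $\eta'$ gives $|\eta'|\le C_\eta$, so $\eta$ is again $C_\eta$-Lipschitz.

### C. Hoeffding's Inequality

**Proposition 1** (Theorem 2, [10])**.** *Let $X_1,\dots,X_n$ be i.i.d. with values in $[0,b]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\frac1n\sum_{i=1}^nX_i\le\mathbb E[X_1]+b\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{6}$$

## III. MMSE Lower Bound via Step Functions

We begin with a deterministic lemma.

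**Lemma 1.** *Let $K\subset\mathbb R$ be nonempty and compact, let $h:K\to[-1,1]$ be $\rho$-Lipschitz, and let $k\in\mathbb N$. There is a step function $g:K\to[-1,1]$ such that*

$$\sup_K|g-h|\le\frac{\rho\,\mathrm{dia}(K)}{k+1}\qquad\text{and}\qquad \mathrm{mmse}_{k,n}(S|T)\le L_n(g) \tag{7}$$

*for every sample with $T_1,\dots,T_n\in K$.*

*Proof.* Put $t_j:=\min K+j\,\mathrm{dia}(K)/(k+1)$. The intervals $I_j:=[t_j,t_{j+1})$ for $0\le j<k$, together with $I_k:=[t_k,t_{k+1}]$, are disjoint and cover $K$. Let $v_j$ be any value that $h$ takes on $I_j\cap K$, or $0$ if this set is empty. Define $g:=v_j$ on $I_j\cap K$. The first inequality in (7) follows from the Lipschitz condition.

For $m\in\mathbb N$, the function

$$g_m(t):=v_0+\sum_{j=1}^k(v_j-v_{j-1})\,\frac{1+\tanh\big(m^2(t-t_j)+m\big)}{2} \tag{8}$$

belongs to $\mathcal H_k$. As $m\to\infty$, the fraction in (8) tends to $1$ if $t\ge t_j$ and to $0$ otherwise. The limiting sum telescopes, so $g_m\to g$ at every point of $K$. Since the sample is finite, $\mathrm{mmse}_{k,n}(S|T)\le\lim_m L_n(g_m)=L_n(g)$. □

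We can now prove the theorem of Diaz et al. In its statement, the existence of both conditional densities presupposes that $\lambda:=\mathbb P(S=1)$ and $\bar\lambda:=1-\lambda$ are positive. Hypothesis (b) means that $f_-=\varphi f_+$ almost everywhere on $K$, for some $\varphi$ that is smooth on an open set containing $K$. We take $\delta<1$, as there is nothing to prove otherwise.

**Theorem 1** (Theorem 1, [1])**.** *Suppose that $S\in\{\pm1\}$ and that $T$ has density $f_\pm$ given $S=\pm1$, where (a) both densities are supported in a compact set $K\subset\mathbb R$, and (b) $f_-/f_+$ has a smooth extension to an open neighborhood of $K$. Then there are constants $C_0,C_1,C_2$ such that, for all $k,n\in\mathbb N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta_{k,n}\le C_0\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{C_1}{k}+\frac{C_2}{\sqrt k}. \tag{9}$$

*In addition, every smooth $\eta:\mathbb R\to\mathbb R$ that agrees with $t\mapsto\mathbb E[S|T=t]$ on $K$ satisfies*

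$$C_0\le(2+\mathrm{dia}(K)C_\eta)^2,\qquad C_1\le(\mathrm{dia}(K)C_\eta)^2,\qquad C_2\le4\,\mathrm{dia}(K)C_\eta. \tag{10}$$

*Proof.* Let $K_0\subseteq K$ be the support of the law of $T$. Since $\varphi(T)\ge0$ almost surely, continuity gives $\varphi\ge0$ on $K_0$. By Bayes' rule,

$$h^*:=\frac{\lambda-\bar\lambda\varphi}{\lambda+\bar\lambda\varphi} \tag{11}$$

is a version of the conditional expectation. It maps $K_0$ into $[-1,1]$ and is smooth near $K_0$. A locally Lipschitz function on a compact set is Lipschitz, so $h^*$ has a least Lipschitz constant $\rho<\infty$ on $K_0$.

Apply Lemma 1 to $h^*$ on $K_0$ to obtain $g$. For $|s|\le1$, the map $u\mapsto(s-u)^2$ is $4$-Lipschitz on $[-1,1]$. Hence, almost surely,

$$\mathrm{mmse}_{k,n}(S|T)\le L_n(g)\le L_n(h^*)+\frac{4\rho\,\mathrm{dia}(K)}{k+1}. \tag{12}$$

Now $L_n(h^*)$ is an average of i.i.d. variables in $[0,4]$ with mean $\mathrm{mmse}(S|T)$. By Proposition 1, with probability at least $1-\delta$,

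$$\Delta_{k,n}\le4\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{4\rho\,\mathrm{dia}(K)}{k+1}. \tag{13}$$

Since $k+1\ge\sqrt k$, this proves (9) with $C_0=4$, $C_1=0$ and $C_2=4\rho\,\mathrm{dia}(K)$.

Finally, let $\eta$ be as in the statement. The continuous functions $\eta$ and $h^*$ satisfy $\eta(T)=h^*(T)$ almost surely, so they coincide on $K_0$. Thus $\rho\le C_\eta$ by (5), or trivially if $C_\eta=\infty$, and (10) follows. □

The bound (13) is stronger than the theorem requires. Its first term does not involve the Barron constant, and its second decays as $1/k$ rather than $1/\sqrt k$.

Moreover, the event supplied by Proposition 1 concerns $h^*$ alone, so (13) holds on this one event for all $k$. As [1] points out, it is hard to know which network size gives the best lower bound. By (13), an auditor may try any number of sizes on the same sample and keep the best, with no loss of confidence.

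The densities served only to show that $h^*$ is Lipschitz. Thus (13) holds for any $S\in[-1,1]$ and $T\in K$ whose conditional expectation has a $\rho$-Lipschitz version $h^*:K\to[-1,1]$. Likewise, tanh can be replaced by any activation function with limits $\pm1$ at $\pm\infty$.

## IV. A Quadratic Rate in the Network Size

If $k$ is fixed in advance, applying Hoeffding's inequality to $g$ instead of $h^*$ gives a faster rate. The orthogonality identity used below also underlies the decomposition in [5, Theorem 1].

**Proposition 2.** *Let $S\in[-1,1]$, and let $T$ take values in a compact set $K$. Suppose that the conditional expectation has a $\rho$-Lipschitz version $h^*:K\to[-1,1]$. For each $k,n\in\mathbb N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta_{k,n}\le4\sqrt{\frac{\log(1/\delta)}{2n}}+\left(\frac{\rho\,\mathrm{dia}(K)}{k+1}\right)^2. \tag{14}$$

*Proof.* Apply Lemma 1 to $h^*$. The resulting $g$ does not depend on the sample, and its loss lies in $[0,4]$. By Proposition 1, with probability at least $1-\delta$,

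$$\mathrm{mmse}_{k,n}(S|T)\le L_n(g)\le L(g)+4\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{15}$$

Since $S-h^*(T)$ is orthogonal to every bounded function of $T$,

$$L(g)=\mathrm{mmse}(S|T)+\mathbb E\big[(g(T)-h^*(T))^2\big]. \tag{16}$$

The first inequality in (7) bounds the last term. □

Applied on $K_0$, this shows that Theorem 1 also holds with $C_0=4$, $C_1=(\rho\,\mathrm{dia}(K))^2$ and $C_2=0$. So either one of the last two terms in (9) may be deleted.

## V. Lipschitz Constant under Additive Gaussian Post-Processing

Sections IV and V of [1] estimate the Barron constant through three derivatives of the conditional expectation. The Lipschitz constant requires only one.

Let $|S|\le1$ and $|T|\le r$. For $\sigma>0$, put $T^\sigma:=T+\sigma Z$, where $Z$ is a standard Gaussian independent of $(S,T)$. To obtain a compact support, we discard extreme values as in [3]. That is, for $R>0$, we let $(S',T')$ have the law of $(S,T^\sigma)$ conditioned on $|T^\sigma|\le R$.

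**Proposition 3.** *For each $k,n\in\mathbb N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{mmse}_{k,n}(S'|T')-\mathrm{mmse}(S'|T')\le4\sqrt{\frac{\log(1/\delta)}{2n}}+\left(\frac{2rR}{\sigma^2(k+1)}\right)^2. \tag{17}$$

*Proof.* Put $W_t:=\exp\big((tT-T^2/2)/\sigma^2\big)$. By Bayes' rule,

$$\eta^\sigma(t):=\mathbb E[S|T^\sigma=t]=\frac{\mathbb E[SW_t]}{\mathbb E[W_t]}\in[-1,1]. \tag{18}$$

As $S$ and $T$ are bounded, we may differentiate under the expectations. This gives

$$\sigma^2(\eta^\sigma)'(t)=\frac{\mathbb E[STW_t]}{\mathbb E[W_t]}-\frac{\mathbb E[SW_t]\,\mathbb E[TW_t]}{\mathbb E[W_t]^2}=\mathrm{Cov}(S,T\mid T^\sigma=t), \tag{19}$$

a special case of an identity of Dytso, Poor and Shamai [11]. The conditional variances of $S$ and $T$ are at most $1$ and $r^2$, so $\eta^\sigma$ is $(r/\sigma^2)$-Lipschitz by the Cauchy–Schwarz inequality.

The conditioning event depends only on $T^\sigma$, so $\eta^\sigma(T')=\mathbb E[S'|T']$ almost surely. Proposition 2 with $K=[-R,R]$ now gives (17). □

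The Lipschitz constant $r/\sigma^2$ cannot be lowered in general. If $S$ is uniform on $\{\pm1\}$ and $T=rS$, which is the example of [1, Proposition 2], then $\eta^\sigma(t)=\tanh(rt/\sigma^2)$.

## VI. Conclusion

We derived the MMSE lower bound of [1] from one step function and one application of Hoeffding's inequality. The Barron constant enters only as an upper bound for a Lipschitz constant. The argument also improves the constants and the dependence on the network size. Like the theorem in [1], it concerns a real variable T. It does not recover the vector-valued versions in [2], [3], where Barron's theorem provides a rate that is independent of the dimension.
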